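# Bloat Makes Linear Genetic Programming Universally Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known universal consistency theorems for Genetic Programming (GP) concern an ideal minimizer of a penalized or size-limited fitness. This paper analyses the evolutionary process itself. We consider an infinite population of linear genomes under crossover, size-fair mutation and weak proportional selection, with no size limit and no parsimony term. The parameters depend neither on time nor on the problem. It is proved that the genomes bloat for every error function. It is then proved that this bloat makes the process universally consistent: the mean error over $T$ generations exceeds that of any program $P$ by $O(|P|/\sqrt T)$. Conversely, bounding the mean size destroys consistency. When an optimal program exists, the executed code does not bloat. Its law converges, and the limit has mean length within a constant factor of the minimum. The dead code then grows linearly, at a rate that we determine exactly, unless every program is optimal.

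**Key words:** Statistical learning theory; Code bloat; Linear genetic programming.

## 1 Introduction

This paper studies how Universal Consistency (UC) and code bloat are related in a run of Genetic Programming (GP). UC asks that the error approach the best possible one on every problem. Bloat is the growth of individuals beyond what the problem requires.

Amil, Bredeche, Gagné, Gelly, Schoenauer and Teytaud [1] showed that a well-tuned penalty, combined with a size limit, gives UC without bloat. They name as the first limit of their work the assumption that GP returns an exact minimizer of its fitness. They close by asking whether size-preserving variation operators could contribute to the penalty.

For linear genomes, we remove the assumption and answer the question. The operators supply the whole penalty. It is proportional to the length of the executed code and inversely proportional to the length of the genome. Bloat sends it to zero at a suitable speed, without any tuning.

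Section 2 defines the process and analyses one generation. Section 3 proves that bloat always occurs, and Section 4 deduces UC. Section 5 gives the exact asymptotics when an optimal program exists. Section 6 discusses the limits of these results.

### 1.1 Explanations of Code Bloat

Three earlier ideas are relevant here.

- In the *protection* theory, dead code shields useful code from crossover [11, 14]. Nordin and Banzhaf [14] also observed that destructive crossover favours short effective code. The implicit penalty studied below is their idea.
- In the *fitness causes bloat* theory, growth follows from selection on any variable-length representation [9].
- In the *crossover bias* theory, crossover keeps producing very short individuals, and selection removes them [4].

The closest mathematical work is by Poli and McPhee [12, 16]. They derived exact infinite-population equations for crossover on linear structures, and found Gamma-shaped fixed points on flat landscapes. They also studied the change of mean size on flat landscapes with holes or spikes. Rigorous bounds on bloat are known for mutation-based hill climbers on the test functions ORDER and MAJORITY and on variants of them [5, 7]. Huang et al. [6] explain bloat in linear GP under assumptions linking fitness to editing distance. For trees, Langdon [8] predicted and measured quadratic growth.

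To our knowledge, no earlier result proves that a GP population with crossover bloats on all problems, or that it is consistent on all problems.

### 1.2 Executed Code and Dead Code

Following [1], bloat is *structural* when no program is optimal and *functional* otherwise. We need a second distinction. Our genomes are read from the left until an end symbol is met, much as in grammatical evolution [15]. The part that is read is the *executed code*, and the rest is *dead code*. Only the executed code matters for the error and for the complexity of the learned classifier. The two parts turn out to behave in opposite ways.

### 1.3 Universal Consistency of a Process

We measure the error of a random individual of the population. No best-of-run individual is chosen and no validation set is used, so all the learning is done by evolution. The process is *universally consistent* if, with one fixed setting of its parameters, this error averaged over the generations converges to the best possible error on every problem.

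### 1.4 Results Overview

Let $m_t$ be the mean genome length in generation $t$.

Theorem 3.2 shows that $m_t\ge\sqrt t/2$ on every problem. It also shows that $m_t$ is at least exponential in the accumulated variance of fitness.

Theorem 4.2 is the main result. For every problem and every program $P$, the mean error over $T$ generations is at most the error of $P$ plus $O(|P|/\sqrt T)$. Corollary 4.3 derives a universally consistent algorithm with a finite population and a finite sample. Proposition 4.4 shows that the process cannot be consistent without bloat.

Theorem 5.2 treats functional bloat. Suppose that the shortest optimal program has length $K$ and that some program is not optimal. Then the executed program converges in law, and the limit has mean length $O(K)$. Moreover $m_t\sim2\kappa\lambda t$, and the cumulative excess error is asymptotic to an explicit multiple of $\log T$. Here $\lambda$ is an eigenvalue between $cK-1$ and $K$, with $c>0$ depending only on the alphabet, and $\kappa$ measures the cost of a harmful change.

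## 2 One Generation of Genetic Programming

The classical tools used in the proofs are collected in Appendix A.

**Definition 2.1** (Programs and genomes). *Let $\Sigma$ be an alphabet of $q\ge2$ letters, one of which is* END. *A program is a word whose last letter, and no other, is* END. *The set of programs is $\mathcal P$.*

*A genome is any finite word, possibly empty, and $n$ denotes its length. It is read from the left up to its first* END. *If there is one, the genome is valid and the part read is its program. The number of letters read is $\ell$, so $\ell=n$ for an invalid genome.*

*A problem is an arbitrary error function $L:\mathcal P\to[0,1]$, and $L^*=\inf L$. Given a selection strength $\sigma\in(0,1)$, a valid genome has the error $L$ of its program and the fitness $w=1-\sigma L$. An invalid genome has $L=1$ and $w=0$.*

Nothing is assumed about the semantics. For instance, programs may spell the register programs of [1, Definition 2.1] with rational constants and forward jumps, where ill-formed texts output 0. These compute the indicators of all finite unions of rational boxes. If $L$ is the misclassification probability, $L^*$ is then the Bayes error for every distribution on $\mathbb R^d\times\{0,1\}$.

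**Definition 2.2** (The process). *Fix $\mu\in(0,1]$ and an integer $m_0\ge1$. Generation 0 is the uniform law on $\Sigma^{m_0}$. Generation $t+1$ is the law of the child built as follows.*

1. *Draw parents $G$ and $G'$ independently from generation $t$, reweighted by $w$.*
2. *Cut each parent independently and uniformly at one of its sites $0,\dots,n$. Let $H$ be the part of $G$ before its cut, and $D$ the part of $G'$ after its cut.*
3. *With probability $\mu$, replace all letters of $D$ by independent uniform letters.*
4. *Return the concatenation $HD$.*

Step 2 is subtree crossover for linear structures. Step 3 is a form of size-fair mutation [10], in which the size of the new code is taken from the second parent.

We write $E_t,\Pr_t$ for generation $t$, and $\Pr_t(P)$ for the frequency of the program $P$. Put
$$m_t=E_tn,\qquad \bar L_t=E_tL,\qquad \bar w_t=E_tw.$$
The law of the parents and the length-weighted law are given by
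$$E'_tf=E_t[wf]/\bar w_t,\qquad \hat E_tf=E_t[nf]/m_t .$$
Put $\hat w_t=\hat E_tw$ and $v_t=\hat E_t(w-\hat w_t)^2$. Plain $E$ and $\Pr$ refer to the construction of a child. The constants $c,C>0$ depend only on $q$ and $\mu$, and may change from line to line.

The lengths $|H|$ and $|D|$ are i.i.d. with mean $E'_tn/2$. Hence
$$m_{t+1}=E'_tn=m_t\hat w_t/\bar w_t. \tag{1}$$

The difficulty is that selection correlates the content of a genome with its length. To control this, we *mark* each letter when it is read. Marks are inherited, and the letters created in step 3 are unmarked. Let $R$ be the number of marks of a genome after reading. Parents satisfy $1\le\ell\le R\le n$. Define
$$\epsilon_t=E'_t\frac1{n+1},\quad b_t=E'_t\frac R{n+1},\quad d_t=E'_t\frac{R^2}{n+1},\quad r_t=E'_tR.$$

A *hit* is the event $|H|<\ell(G)$. Without a hit, the child has the program of $G$. The Jensen and Cauchy–Schwarz inequalities give
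$$\frac1{m_{t+1}+1}\le\epsilon_t\le\Pr(\text{hit})\le b_t,\qquad r_t^2\le(m_{t+1}+1)d_t,\qquad b_t^2\le\epsilon_td_t\le\epsilon_tr_t. \tag{2}$$

**Lemma 2.3** (Donated code is nearly random). *There are an infinite uniform word $\xi$, independent of $(G,H,|D|)$, and an event $B$, determined independently of $(G,H)$, such that outside $B$ the word $D$ begins with the program of $\xi$. If $B_0\subset B$ is the event that $D$ contains no* END, *then*
$$\Pr(B)\le2qb_t,\qquad E[|D|;B]\le2qr_t,\qquad E[|D|;B_0]\le Cd_t.$$

**Proof.** The *pattern* of a genome consists of its length and of the positions and values of its marked letters. We claim that, given the pattern, the unmarked letters are i.i.d. uniform. This holds before the first reading. It is preserved by each operation:

- reading stops according to the letters already seen;
- selection depends only on the pattern;
- cuts depend only on the length;
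- mutation and concatenation bring in independent letters.

Let $\xi$ copy $D$ at its unmarked positions, and have new uniform letters at all other positions, including those beyond $|D|$. By the claim, $\xi$ is uniform given the pattern of $G'$, its cut and the mutation coin. Let $B$ be the event that the program of $\xi$ covers a marked position of $D$ or the position $|D|+1$.

Put $\theta=1-1/q$. The program of $\xi$ covers position $j$ with probability $\theta^{j-1}$. There are $R+1$ obstacles in $G'$, namely its marks and the position $n+1$. Summing over the cuts to the left of each obstacle gives
$$\Pr(B\mid\text{pattern of }G')\le\frac{q(R+1)}{n+1}\le\frac{2qR}{n+1}.$$
This proves the first two bounds, since $|D|\le n$.

A donated word of length $j$ has at least $j-R$ unmarked letters. The third bound therefore follows from $\sum_jj\theta^{\max(j-R,0)}\le CR^2$. ∎

**Lemma 2.4** (Erasure of marks). $E_{t+1}R\le r_t-\frac\mu4d_t+C\epsilon_t$.

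**Proof.** Step 2 preserves the mean number of marks. The letter at position $j$ of $G'$ is donated with probability $j/(n+1)$, and the marked positions sum to at least $R^2/2$. So step 3 erases at least $\mu d_t/2$ marks on average.

New marks require a hit. Each unmarked letter that is then read is END with probability $1/q$. The mean number of new marks is thus at most
$$qb_t\le q\sqrt{\epsilon_td_t}\le\mu d_t/4+q^2\epsilon_t/\mu. \qquad∎$$

**Lemma 2.5** (Length and behaviour). *Let $g$ take values in $[0,1]$, depend only on the program, and be constant on invalid genomes. Put $\beta_t=(m_{t+1}+1)\epsilon_t$. Then*
$$2\hat E_{t+1}g=\frac{\hat E_t[wg]}{\hat w_t}+E_{t+1}g+\frac{2e_t(g)}{m_{t+1}},\qquad\text{where } |e_t(g)|\le C\beta_td_t. \tag{3}$$
*Moreover,*
$$e_t(w)\ge\tfrac12m_{t+1}\epsilon_t^2-C(b_t+\sigma\beta_t)d_t. \tag{4}$$

**Interpretation.** Half of the length of a child comes with its program, and the other half is nearly independent of the program. The positive term in (4) comes from children that are too short to be valid.

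**Proof.** Write $m=m_{t+1}$ and expand $E[(|H|+|D|)g(HD)]$. This gives
$$E_{t+1}[ng]=\tfrac12E'_t[ng]+\tfrac m2E_{t+1}g+e_t(g),$$
where
$$e_t(g)=E\big[|H|\,(g(HD)-g(G))\big]+\operatorname{Cov}\big(|D|,g(HD)\big).$$
Dividing by $m/2$ and using (1) gives the identity in (3).

The first term of $e_t(g)$ has absolute value at most $E[|H|;\text{hit}]\le d_t/2$. For the second, note that $g(H\xi)$ is independent of $|D|$, and equals $g(HD)$ unless both a hit and $B$ occur. By Lemma 2.3 and (2), the covariance has absolute value at most
$$\Pr(\text{hit})\,E[|D|+m/2;B]\le2qb_tr_t+qmb_t^2\le C\beta_td_t.$$

Now let $V$ be the indicator of validity. A child is invalid exactly when both a hit and $B_0$ occur. Therefore
$$e_t(V)=-E[|H|;\text{hit}]\Pr(B_0)+\Pr(\text{hit})\big(\tfrac m2\Pr(B_0)-E[|D|;B_0]\big).$$
Since $\Pr(B_0)\ge\Pr(|D|=0)=\epsilon_t$, Lemma 2.3 gives $e_t(V)\ge m\epsilon_t^2/2-Cb_td_t$. Finally, $w=V-\sigma LV$ and $e_t$ is linear, which proves (4). ∎

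## 3 Bloat on Every Problem

We first show that the lengths stay on a single scale and that marks stay rare. Put $\rho_t=E_tR/m_t$. Given $\eta>0$, call generation $t$ *regular* if $m_t\ge\eta^{-2}$ and
$$E_tn^2\le1.55\,m_t^2,\qquad E_t\frac1{n+1}\le\frac{10^5}{m_t},\qquad\rho_t\le\eta. \tag{5}$$
In this section the constants $C$ do not depend on $\eta$.

**Lemma 3.1** (Propagation of regularity). *Let $\eta$ be small enough in terms of $q$ and $\mu$, and let $\sigma\le\eta^2$. If generation $t$ is regular, then generation $t+1$ satisfies (5), and*
$$\bar w_t,\hat w_t\ge0.999,\qquad\beta_t\le C,\qquad b_t\le C\sqrt\eta,\qquad \Pr{}'_t(n\ge m_{t+1}/50)\ge0.6.$$

**Proof.** Invalid genomes have $R=n$. So their length-weighted frequency is at most $\eta$, and their frequency is at most
$$E_t\sqrt{\frac{R+1}{n+1}}\le\sqrt{(\eta m_t+1)10^5/m_t}\le C\sqrt\eta.$$
Hence $\bar w_t,\hat w_t\ge0.999$. Writing $m=m_{t+1}$ and using (1), we get
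$$E'_tn^2\le1.56\,m^2,\qquad\epsilon_t\le1.01\cdot10^5/m,\qquad r_t\le2\eta m.$$
The bounds on $\beta_t$ and $b_t$ follow from (2). Lemma A.1 gives $\Pr'_t(n\ge m/50)\ge0.98^2/1.56>0.6$.

A uniform variable on $\{0,\dots,n\}$ has second moment $n^2/3+n/6$. Thus
$$E_{t+1}n^2=\tfrac23E'_tn^2+\tfrac12m^2+\tfrac13m\le1.55\,m^2.$$
Apply Lemma A.2, then split at $n=m/50$ and use Cauchy–Schwarz:
$$E_{t+1}\frac1{n+1}\le2\big(E'_t(n+1)^{-1/2}\big)^2\le2\big(\sqrt{0.4\,\epsilon_t}+\sqrt{50/m}\big)^2\le\frac{10^5}m.$$

Let $\rho'_t=r_t/m=E_t[wR]/E_t[wn]$. Invalid genomes are entirely marked, so removing them cannot increase the density of marks. On valid genomes $w\in[1-\sigma,1]$. Hence $\rho'_t\le\rho_t/(1-\sigma)\le\eta+2\eta^3$. Lemma 2.4 gives
$$\rho_{t+1}\le\rho'_t-\frac\mu4\frac{d_t}m+\frac C{m^2}. \tag{6}$$
By (2), $d_t/m\ge(\rho'_t)^2/2$. Since $x-\mu x^2/8$ increases on $[0,1]$,
$$\rho_{t+1}\le\eta+2\eta^3-\mu\eta^2/8+C\eta^4\le\eta. \qquad∎$$

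**Theorem 3.2** (Universal bloat). *For all $q$ and $\mu$ there is $\eta>0$ with the following property. If $\sigma\le\eta^2$ and $m_0\ge2\eta^{-2}$, then on every problem all generations are regular, and for all $t\ge u\ge0$,*
$$m_t\ge\frac{m_u}2,\qquad m_t\ge\frac{\sqrt t}2,\qquad m_{t+1}\ge\frac{m_0}2\exp\Big(\frac14\sum_{i<t}v_i\Big).$$

**Interpretation.** The genomes grow without bound even when $L$ rewards short programs. The third inequality gives a precise sense in which fitness causes bloat: any variance of fitness is converted into length.

**Proof.** Suppose that generations $t$ and $t+1$ are regular, and write $m=m_{t+1}$. Identity (3) with $g=w$ reads
$$2\hat w_{t+1}-\bar w_{t+1}-\hat w_t=\frac{v_t}{\hat w_t}+\frac{2e_t(w)}m.$$
Use (1), then the inequality $\log z\ge1-1/z$ twice, then (4) and Lemma 3.1:
$$\begin{aligned}\log\frac{m_{t+2}\hat w_{t+1}}{m_{t+1}\hat w_t}&=\log\frac{\hat w_{t+1}}{\bar w_{t+1}}+\log\frac{\hat w_{t+1}}{\hat w_t}\ \ge\ \frac{2\hat w_{t+1}-\bar w_{t+1}-\hat w_t}{\hat w_{t+1}}\\&\ge v_t+\frac1{2m^2}-C\sqrt\eta\,\frac{d_t}m.\end{aligned} \tag{7}$$

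The last term may exceed the others in a given generation. However, marks can only be maintained by selection, which requires variance of fitness. Indeed,
$$\rho'_t-\rho_t=\frac{E_t[(w-\hat w_t)R]}{m_t\hat w_t}.$$
Invalid genomes contribute nonpositively to the numerator, and $E_t[R^2/n;\text{valid}]\le4d_t$. By Cauchy–Schwarz,
$$\rho'_t-\rho_t\le C\sqrt{v_td_t/m}\le\frac\mu8\frac{d_t}m+Cv_t.$$
Combined with (6), this gives a constant $C_1\ge1$ such that
$$\rho_{t+1}-\rho_t\le-\frac\mu8\frac{d_t}m+C_1\Big(v_t+\frac1{m^2}\Big). \tag{8}$$

Define
$$\Phi_t=\log(m_{t+1}\hat w_t)-\frac{\rho_t}{4C_1}.$$
Choose $\eta$ so small that the factor $C\sqrt\eta$ in (7) is at most $\mu/(32C_1)$. Then (7) and (8) give
$$\Phi_{t+1}-\Phi_t\ge\frac14\Big(v_t+\frac1{m_{t+1}^2}\Big). \tag{9}$$

In a regular generation, $\Phi_t\le\log m_{t+1}$, and $\Phi_t$ is within $0.1$ of both $\log m_t$ and $\log m_{t+1}$. Generation 0 is regular, because $\rho_0\le q/m_0$. If generations $0,\dots,t$ are regular, then $\Phi_t\ge\Phi_0$, so $m_{t+1}\ge m_0/2\ge\eta^{-2}$. Generation $t+1$ is then regular by Lemma 3.1.

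Thus (9) holds for all $t$, which yields the first and third inequalities. It also yields
$$e^{2\Phi_{t+1}}-e^{2\Phi_t}\ge\frac{e^{2\Phi_t}}{2m_{t+1}^2}\ge\frac14.$$
Therefore $m_{t+1}^2\ge e^{2\Phi_t}\ge(t+1)/4$. ∎

## 4 Universal Consistency through Bloat

From now on, $\sigma$ and $m_0$ are fixed as in Theorem 3.2. Then $\epsilon_t$, $1/m_t$ and $1/m_{t+1}$ agree up to constant factors. In particular,
$$\tau_t:=\sum_{i<t}\epsilon_i\le C\sqrt t.$$

**Lemma 4.1** (The implicit penalty). *There is $C_2=C_2(q,\mu)$ such that every program $P$ of length $K$ satisfies*
$$\Pr{}_t(P)\ge cq^{-K}\sum_{\substack{u<t\\ m_{u+1}\ge200K}}\epsilon_u\,e^{-C_2K(\tau_t-\tau_u)}\prod_{u<i<t}\frac{w(P)}{\bar w_i}. \tag{10}$$

**Interpretation.** The program $P$ reproduces at least as if its log-fitness were reduced by $C_2\epsilon_t|P|$. This penalty has the product form used in [1, Theorem 3.1]. Here its weight is set by the population, and it vanishes because of bloat.

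**Proof.** Define the *lineage chain* as follows. Draw $G_0$ from generation 0. Obtain $G_{i+1}$ by cutting $G_i$ uniformly and appending to its first part an independent word $D_i$, distributed as the donated word of step $i$. By induction,
$$E_tf=\mathbb E\Big[f(G_t)\prod_{i<t}\frac{w(G_i)}{\bar w_i}\Big].$$

For each $u$ in the sum, consider the event that:

- $G_u$ is cut at site 0, and $D_u$ is mutated, has length at least $m_{u+1}/100$ and begins with $P$;
- $G_i$ is cut at a site at least $K$, for all $u<i<t$.

These events are disjoint, and on each of them $G_t$ has the program $P$. By Lemma 3.1, $\Pr(|D_u|\ge m_{u+1}/100)\ge0.3$. So the first condition, weighted by the factors with $i\le u$, has mass at least $0.3\mu q^{-K}\epsilon_u$. The remaining factors form the product in (10).

It remains to bound the conditional probability of the second condition. Put $y_{u+1}=|D_u|-K\ge m_{u+1}/200$. Let $y_{i+1}$ be $|D_i|$ plus a uniform element of $\{0,\dots,y_i\}$. This is the length of the dead code when all cuts are forced to spare $P$. By Jensen's inequality, the probability sought is
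$$\mathbb E\prod_{u<i<t}\frac{y_i+1}{y_i+K+1}\ \ge\ \exp\Big(-K\sum_{u<i<t}\mathbb E\frac1{y_i+1}\Big).$$
Lemma A.2 gives
$$\mathbb E(y_{i+1}+1)^{-1/2}\le2\sqrt{\epsilon_i},\qquad\mathbb E(y_{i+1}+1)^{-1}\le2\sqrt{\epsilon_i}\ \mathbb E(y_i+1)^{-1/2}.$$
Together with the bound on $y_{u+1}$, this shows $\mathbb E(y_i+1)^{-1}\le C\epsilon_i$ for all $i>u$. ∎

**Theorem 4.2** (Universal consistency of the process). *For every problem, every program $P$ and every $T\ge1$,*
$$\frac1T\sum_{t<T}\bar L_t\le L(P)+\frac1\sigma\Big(\frac{C|P|}{\sqrt T}+\frac{\log m_0}T\Big). \tag{11}$$
*In particular, the left side converges to $L^*$.*

**Interpretation.** Bounds of this type are usually obtained by structural risk minimization. Here no complexity is measured and no exact minimization is assumed. Since $L$ is arbitrary, it may be a generalization error or the empirical error on a fixed sample.

**Proof.** Let $K=|P|$, and let $u$ be the first index with $m_{u+1}\ge200K$. Theorem 3.2 gives $u+1\le(400K)^2$, and (1) gives $m_{u+1}\le2\max(m_0,200K)$. The generations $t\le u$ contribute at most $\min(T,u+1)\le400K\sqrt T$ to $\sum_{t<T}(\bar L_t-L(P))$.

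If $T>u$, keep only the term $u$ in (10) and use $\Pr_T(P)\le1$. This gives
$$\sum_{u<t<T}\log\frac{w(P)}{\bar w_t}\le CK+\log\frac1{\epsilon_u}+C_2K\tau_T\le CK\sqrt T+\log m_0.$$
The result follows from $w(P)\le1$ and
$$\sigma(\bar L_t-L(P))\le w(P)-\bar w_t\le w(P)\log\frac{w(P)}{\bar w_t}. \qquad∎$$

Now consider a run on a classification problem, with $T$ generations of $M$ individuals. Each individual is tested on its own new example. It is discarded if it is invalid, and with probability $\sigma$ if it errs. Parents are drawn uniformly among the survivors, or arbitrarily if there are none. The output is the program of a uniformly chosen individual of the run, or any classifier if that individual is invalid.

**Corollary 4.3** (Finite population and finite sample). *The expected error of the output is at most the right side of (11) plus $5^T/\sqrt M$. Given $s$ examples, take $T=\lfloor\frac14\log_5s\rfloor$ and $M=\lfloor s/T\rfloor$. With the register programs described after Definition 2.1, the expected error then tends to the Bayes error for every distribution.*

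**Proof.** Choose each parent by drawing uniform indices until a survivor is found. Explore these draws backwards, starting from the output. Compare this with the exploration in which every draw creates a new independent individual. The latter samples the process of Definition 2.2 exactly. The two can be coupled to agree unless some index is drawn twice.

Let $N_t$ be the number of individuals created by the second exploration, started in generation $t$. Each parent needs at most two trials on average. Wald's identity gives $\mathbb EN_{t+1}\le1+4\,\mathbb EN_t$, so $\mathbb EN_t\le5^t$. A repeated index therefore has probability at most
$$\mathbb E\min(1,N_t^2/M)\le \mathbb EN_t/\sqrt M\le 5^T/\sqrt M. \qquad∎$$

**Proposition 4.4** (No consistency without bloat). *Suppose that $L(Q)>L^*$ for some program $Q$. If the parents have any law with mean length $m$, then the mean error of their children is at least*
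$$L^*+\frac{\mu q^{-|Q|}(L(Q)-L^*)}{m+1}.$$

**Interpretation.** With these operators, any size limit or parsimony pressure that keeps the mean length bounded prevents the mean error from converging to $L^*$. This remains true when a short optimal program exists.

**Proof.** With probability at least $\mu/(m+1)$, the word $H$ is empty and $D$ is mutated. The child is then a prefix of an infinite uniform word. If this word begins with $Q$, the child has error $L(Q)$ or 1. ∎

## 5 The Exact Law of Functional Bloat

Assume now that the set $\mathcal P^*$ of optimal programs is nonempty. Let $P^*$ be a shortest one, and put $K=|P^*|$ and $w^*=w(P^*)$. We do not assume any gap between $L^*$ and the errors of the other programs.

The limit is described by the *resampling chain*, a continuous-time Markov chain on $\mathcal P$. From a program $P$, for each $0\le i<|P|$ and at rate 1, it keeps the first $i$ letters and appends uniform letters until an END appears. Let $[P]_i$ be the set of programs sharing their first $i$ letters with $P$. The generator acts on measures by
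$$(x\mathcal A)(P)=-|P|\,x(P)+\sum_{i<|P|}q^{\,i-|P|}\,x([P]_i).$$

The chain is reversible for the probability $\pi(P)=q^{-|P|}$. The drift of the length is at most $q\ell-\ell^2/2\le q^2/2$. So the chain does not explode, and its mean length grows at most linearly. Let $S_\tau$ be its semigroup when it is killed on leaving $\mathcal P^*$.

**Lemma 5.1** (The limiting law). *There are $\lambda\ge0$, a positive function $\psi$ on $\mathcal P^*$ and a probability $\alpha$ proportional to $\psi\pi$, such that $\alpha S_\tau=e^{-\lambda\tau}\alpha$ and*
$$e^{\lambda\tau}xS_\tau\to x(\psi)\,\psi\pi\quad\text{in }\ell^1\text{ as }\tau\to\infty, \tag{12}$$
*uniformly over probabilities $x$ on $\mathcal P^*$. Moreover,*
$$\frac{(K-1)/q-\log2}{\log(2q)}\le\lambda\le K,\qquad\sum_P|P|\,\alpha(P)\le CK.$$
*The exit rates $J(P)=(\alpha\mathcal A)(P)$, for $P\notin\mathcal P^*$, are positive and sum to $\lambda$.*

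**Proof.** Realize the chain as the program of an infinite word. Each site $i\ge0$ has a rate 1 clock, which resamples all letters after that site. Let $I$ be the smallest site whose clock has rung by time $\Theta=\log(2q)$. Then $\Pr(I\ge i)=(2q)^{-i}$. Given the clocks, the letters after $I$ are uniform. Hence
$$S_\Theta(P,Q)\le\pi(Q)\,\mathbb Eq^I\le2\pi(Q).$$

So $S_\Theta$ is Hilbert–Schmidt on $\ell^2(\mathcal P^*,\pi)$. It is positive semidefinite by reversibility, and its entries are positive because of the clock at site 0. Theorem A.3 provides a unit eigenfunction $\psi>0$ and a spectral gap. The density of $xS_\Theta$ with respect to $\pi$ is at most 2, so (12) follows from the spectral theorem.

The bound $S_\tau(P^*,P^*)\ge e^{-K\tau}$ gives $\lambda\le K$. Also $\alpha=e^{\lambda\Theta}\alpha S_\Theta\le2(2q)^\lambda\pi$, so
$$\alpha(\ell>k)\le2(2q)^\lambda e^{-k/q}.$$
This bounds the mean length. Taking $k=K-1$ gives the lower bound on $\lambda$.

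Since $\alpha$ has finite mean length, $\alpha\mathcal A$ has total mass 0. It equals $-\lambda\alpha$ on $\mathcal P^*$, so $\sum J=\lambda$. Finally, the term $i=0$ gives $J\ge\pi$. ∎

When some program is not optimal, we have $\lambda>0$ and we put
$$\kappa=\sum_{P\notin\mathcal P^*}\frac{J(P)}\lambda\cdot\frac{w^*-w(P)}{2w^*-w(P)}\ >0.$$

**Theorem 5.2** (Exact law of functional bloat). *Assume that an optimal program exists.*

1. **No bloat of the executed code:** *$\sup_tE_t\ell<\infty$, and the law of the program converges to $\alpha$ in total variation.*
2. **Shape:** *$2n/m_t$ converges in law to the density $xe^{-x}$ on $(0,\infty)$.*
3. **Linear bloat of the dead code:** *if some program is not optimal, then*
$$m_t\sim2\kappa\lambda\,t,\qquad\sum_{t<T}(\bar L_t-L^*)\sim\frac{w^*}{\sigma\kappa}\log T.$$
4. **Pure noise:** *if all programs are optimal, then $m_t=\Theta(\sqrt t)$.*

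**Interpretation.** The typical program is not a shortest one, but its limiting mean length is $O(K)$. Up to the factor $\kappa$, the speed of bloat measures the length of the shortest solution. Part 3 shows that the trade-off of Proposition 4.4 is attained on average, up to a constant depending on the problem. Part 4 shows that the exponent $1/2$ in Theorem 3.2 is optimal.

**Remark.** That a population on a neutral network approaches a principal eigenvector is known for fixed lengths and mutation rates [13]. The Gamma shape is known without selection [16]. Here the network may be infinite, and the mutation rate is determined by the process.

**Proof.** Divide $w$ by $w^*$. This changes neither the process nor (1), (3) and (10). Now $w\le1$, with equality exactly on $\mathcal P^*$. Put $\delta_t=-\log\bar w_t\ge0$, and let $x_t$ be the law of the program of a parent. The constants in $O(\cdot)$ may now depend on the problem and on all parameters.

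*Step 1: the number of marks is bounded.* A single term of (10), with $P=P^*$, gives $\sum_{i<t}\delta_i\le C_2K\tau_t+O(1)$. By (1), $m_{t+1}\le e^{\delta_t}m_t$. Since $m_t\to\infty$, it follows that $\tau_t\to\infty$.

Let $u$ be large and $t\ge u$. Keep in (10) the terms $u'<u$ with $\tau_u-\tau_{u'}\le2$. Their weights $\epsilon_{u'}$ sum to at least 1. So, for some $c'>0$,
$$\Pr{}_t(P^*)\ge c'\exp\Big(\sum_{u\le i<t}\delta_i-C_2K(\tau_t-\tau_u)\Big).$$
Consequently, for all large $u\le t$,
$$x_t(P^*)\ge c',\qquad\sum_{u\le i<t}\delta_i\le C_2K(\tau_t-\tau_u)+O(1). \tag{13}$$

Lemma 2.4 gives
$$r_{t+1}\le e^{\delta_{t+1}}\big(r_t-\tfrac\mu4d_t+C\epsilon_t\big). \tag{14}$$
By (2), $d_t\ge c\epsilon_tr_t^2$. So the bracket is at most $e^{-(C_2K+1)\epsilon_t}r_t+O(\epsilon_t)$. Iterating and using (13),
$$r_t=O\Big(1+\sum_{i<t}\epsilon_ie^{-(\tau_t-\tau_i)}\Big)=O(1).$$
Hence $E_t\ell$ is bounded, the laws $x_t$ have bounded mean length, and $b_t\to0$. Summing (14) now gives
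$$\sum_{u\le i<t}d_i=O(1+\tau_t-\tau_u). \tag{15}$$

Next, $\bar w_{t+1}\ge E'_tw-b_t\ge\bar w_t-b_t$. Thus $\delta_{t-j}\ge\delta_t-o(1)$ for each fixed $j$. By (13), $j\limsup\delta_t$ is bounded independently of $j$. So $\bar w_t\to1$, and $\hat w_t\to1$ by (5) and Cauchy–Schwarz.

If all programs are optimal, then $1-\bar w_t$ is the frequency of invalid genomes. This is at most $2qb_{t-1}^2\le2q\epsilon_{t-1}d_{t-1}$. So $m_{t+1}-m_t\le O(d_{t-1})$, and (15) gives $m_t=O(\sqrt t)$. With Theorem 3.2, this proves part 4.

*Step 2: lengths.* Selection now changes the law of a generation by $o(1)$ in total variation, and $m_{t+1}/m_t\to1$. Consider the weak limit points of the laws of $2|D_t|/m_{t+1}$. They have mean 1 and uniformly bounded second moments. Each is the law of $U(X+X')$, where $U$ is uniform on $[0,1]$ and $X,X'$ are independent draws from a limit point.

This is Ulam's redistribution map [2], to which we apply the usual contraction argument [18]. The map fixes the exponential law of mean 1. On laws of mean 1, it multiplies squared Wasserstein-2 distances by at most $2\,\mathbb EU^2=2/3$. So the supremum of the distances from the limit points to the exponential law is zero. This proves part 2.

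Every value of $|H|$ or $|D|$ has probability at most $\epsilon_t$. Hence $\Pr'_{t+1}(n=j)\le2(j+1)\epsilon_t^2$, and $m_t/(n+1)$ is uniformly integrable under $\Pr'_t$. Part 2 then gives
$$m_t\epsilon_t\to2. \tag{16}$$

We next show that program and length are asymptotically independent. Fix $j$. Up to $o(1)$ in total variation, a parent of generation $t$ is obtained from a parent of generation $t-j$ by $j$ steps of the lineage chain. With probability $1-o(1)$, none of these steps is a hit, so the program is unchanged.

The length follows the recursion $n\mapsto\lfloor U_i(n+1)\rfloor+|D_i|$, with independent uniform $U_i$. Running the same recursion from $n=0$ gives a length that is independent of the starting genome. The recursion is monotone and halves mean differences, so the two final lengths differ by $O(2^{-j}m_t)$ on average. Let $t\to\infty$ and then $j\to\infty$. By uniform integrability, every $F\subset\mathcal P$ satisfies
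$$E'_t\Big[\frac1{n+1};\ \text{program}\in F\Big]=\epsilon_t\big(x_t(F)+o(1)\big).$$
Sum over the cut sites of the first parent, and use Lemma 2.3 with $b_t\to0$. For each fixed $P$ we obtain
$$\Pr{}_{t+1}(P)=x_t(P)+\epsilon_t\big((x_t\mathcal A)(P)+o(1)\big),\qquad x_t(P)=w(P)e^{\delta_t}\Pr{}_t(P). \tag{17}$$

*Step 3: programs.* If $w(P)<1$, then (17) gives $x_t(P)\to0$. By tightness, $x_t(\mathcal P^*)\to1$.

A *window of duration $\Theta$* is a sequence of intervals $[u,t)$ with $u\to\infty$ and $\tau_t-\tau_u\to\Theta<\infty$. On a window, put $y_i=x_i\exp(-\sum_{u<j\le i}\delta_j)$. For optimal $P$, (17) becomes
$$y_{i+1}(P)=y_i(P)+\epsilon_i\big((y_i\mathcal A)(P)+o(1)\big).$$
Use $\tau_i-\tau_u$ as time. By tightness and the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging uniformly in $\ell^1$. The limit vanishes outside $\mathcal P^*$, solves $\dot y=y\mathcal A$ on $\mathcal P^*$, and has bounded mean length.

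Such a solution is determined by its initial value. Indeed, a program longer than $k$ jumps to a program of length at most $k$ at rate at most $k$. So the difference $z$ of two solutions satisfies
$$\frac d{d\tau}\sum_{|P|\le k}|z(P)|\le k\sum_{|P|>k}|z(P)|.$$
The right side is bounded and tends to 0 as $k\to\infty$. Dominated convergence gives $z=0$. The solution is therefore $y(0)S_\tau$, and
$$\|y_t-x_uS_\Theta\|_1\to0.$$

Now $x_t$ is the normalization of $y_t$, and $x_u(\psi)\ge c'\psi(P^*)$ by (13). Taking $\Theta$ large in (12) shows that $x_t\to\alpha$. This completes part 1. Comparing total masses, we also get on every window
$$\sum_{u\le i<t}(1-\bar w_i)\to\lambda\Theta. \tag{18}$$

*Step 4: the speed of bloat.* Assume $\mathcal P^*\ne\mathcal P$. All sums over $i$ below run over a window of duration $\Theta$. For $P\notin\mathcal P^*$, summing (17) gives
$$\sum_i(1-w(P))\Pr{}_i(P)\to\Theta J(P).$$
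These limits sum to $\lambda\Theta$, which by (18) is the limit of the total $\sum_iE_i(1-w)$. By Scheffé's lemma the convergence holds in $\ell^1$, and $\sum_i\Pr_i(\text{invalid})\to0$. With $g=(1-w)/(2-w)$, we deduce
$$\sum_iE_ig\to\Theta\sum_{P\notin\mathcal P^*}\frac{J(P)}{2-w(P)}=(1-\kappa)\lambda\Theta.$$

Sum identity (3) for this $g$. The error terms add up to $o(1)$ by (15). The boundary terms are $o(1)$ because $\bar w_i,\hat w_i\to1$. Also $(2-w/\hat w_i)g=(1-w)(1+o(1))$, uniformly over genomes. Hence $\sum_i(1-\hat w_i)\to(1-\kappa)\lambda\Theta$. By (1) and (18),
$$\log(m_t/m_u)\to\kappa\lambda\Theta.$$

This holds on every window. So $m_i\sim m_ue^{\kappa\lambda(\tau_i-\tau_u)}$, uniformly for $0\le\tau_i-\tau_u\le2$. In that range, (16) gives
$$t-u=(1+o(1))\sum_{u\le i<t}\frac{m_i\epsilon_i}2=\frac{m_t-m_u}{2\kappa\lambda}+o(m_u).$$
Adding consecutive windows of duration 1 yields $m_t\sim2\kappa\lambda t$. By (16), $\tau_T\sim(\log T)/(\kappa\lambda)$. Finally,
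$$1-\bar w_i=\frac\sigma{w^*}(\bar L_i-L^*)+O\big(\Pr{}_i(\text{invalid})\big).$$
So (18) gives $\sum_{t<T}(\bar L_t-L^*)\sim w^*\lambda\tau_T/\sigma$, which completes part 3. ∎

## 6 Conclusion

We have shown that an evolutionary process with no size limit and no penalty is universally consistent, and that its executed code does not suffer from functional bloat. Crossover and size-fair mutation penalize the executed length. The growth of dead code makes this penalty vanish, yet slowly enough that the executed code stays short when an optimal program exists. The size-preserving operators mentioned in [1] thus do act as a regularization term.

These results have several limits.

- Selection must be weak, the initial genomes long and the mutation probability positive. The thresholds do not depend on the problem, but their numerical values are far from practical.
- The exact laws concern an infinite population. The finite-population guarantee has only a logarithmic rate in the sample size.
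- Without an optimal program, convergence is proved only on average over the generations.
- Proposition 4.4 concerns the mean error of the population. It does not cover schemes that store and validate their best individuals.
- The genomes are linear. Identity (3) uses the fact that a uniform cut keeps half of a genome on average, which fails for trees. Langdon's quadratic law [8] is not proved here.

For practice, the results suggest measuring the complexity of the executed code separately from the size of the genome. Removing dead code from the final output costs nothing. Removing it during the run increases the penalty on the programs being learned.

## A Elements of Probability and Spectral Theory

**Lemma A.1** (Paley–Zygmund inequality). *If $X\ge0$, $0<\mathbb EX^2<\infty$ and $a\in[0,1]$, then*
$$\Pr(X\ge a\,\mathbb EX)\ge(1-a)^2(\mathbb EX)^2/\mathbb EX^2.$$

**Lemma A.2** (Uniform cuts). *If $i$ and $j$ are independent and uniform on $\{0,\dots,n\}$ and $\{0,\dots,n'\}$, then*
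$$\mathbb E(i+\tfrac12)^{-1/2}\le\frac2{\sqrt{n+1}},\qquad\mathbb E\frac1{i+j+1}\le\frac2{\sqrt{(n+1)(n'+1)}}.$$

**Proof.** By convexity, $\sum_{i\le n}(i+\frac12)^{-1/2}\le\int_0^{n+1}x^{-1/2}dx$. For the second bound, use $i+j+1\ge2\sqrt{(i+\frac12)(j+\frac12)}$. ∎

**Theorem A.3** (Perron–Frobenius–Jentzsch). *Let $\pi$ be a finite measure with full support on a countable set. Let $S$ be a compact, self-adjoint, positive semidefinite operator on $\ell^2(\pi)$ with strictly positive entries. Then $\|S\|$ is a simple eigenvalue with a strictly positive eigenfunction, and the rest of the spectrum lies in $[0,a]$ for some $a<\|S\|$.*

**Proof.** See [17, Theorem XIII.43]. The gap follows from compactness. ∎

## References

[1] N. M. Amil, N. Bredeche, C. Gagné, S. Gelly, M. Schoenauer, and O. Teytaud. A statistical learning perspective of genetic programming. Manuscript, October 2007.

[2] D. Blackwell and R. D. Mauldin. Ulam's redistribution of energy problem: collision transformations. *Letters in Mathematical Physics*, 10, 1985.

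[3] E. Chastain, A. Livnat, C. Papadimitriou, and U. Vazirani. Algorithms, games, and evolution. *PNAS*, 111, 2014. (The view of selection as multiplicative weights, which underlies the proof of Theorem 4.2.)

[4] S. Dignum and R. Poli. Generalisation of the limiting distribution of program sizes in tree-based genetic programming and analysis of its effects on bloat. In *GECCO*, 2007.

[5] B. Doerr, T. Kötzing, J. A. G. Lagodzinski, and J. Lengler. Bounding bloat in genetic programming. arXiv:1806.02112, 2018.

[6] Z. Huang, Y. Mei, F. Zhang, M. Zhang, and W. Banzhaf. Bridging fitness with search spaces by fitness supremums: a theoretical study on LGP. arXiv:2505.21991, 2025.

[7] T. Kötzing, J. A. G. Lagodzinski, J. Lengler, and A. Melnichenko. Destructiveness of lexicographic parsimony pressure and alleviation by a concatenation crossover in genetic programming. arXiv:1805.10169, 2018.

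[8] W. B. Langdon. Quadratic bloat in genetic programming. In *GECCO*, 2000.

[9] W. B. Langdon and R. Poli. Fitness causes bloat: Mutation. In *Late Breaking Papers at GP'97*, pages 132–140, 1997.

[10] W. B. Langdon, T. Soule, R. Poli, and J. A. Foster. The evolution of size and shape. In *Advances in Genetic Programming III*, pages 163–190. MIT Press, 1999.

[11] N. F. McPhee and J. D. Miller. Accurate replication in genetic programming. In *ICGA*, pages 303–309, 1995.

[12] N. F. McPhee and R. Poli. A schema theory analysis of the evolution of size in genetic programming with linear representations. In *EuroGP*, LNCS 2038, 2001.

[13] E. van Nimwegen, J. P. Crutchfield, and M. Huynen. Neutral evolution of mutational robustness. *PNAS*, 96, 1999.

[14] P. Nordin and W. Banzhaf. Complexity compression and evolution. In *ICGA*, pages 310–317, 1995.

[15] M. O'Neill and C. Ryan. Grammatical evolution. *IEEE Transactions on Evolutionary Computation*, 5(4), 2001.

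[16] R. Poli and N. F. McPhee. Exact schema theorems for GP with one-point and standard crossover operating on linear structures and their application to the study of the evolution of size. In *EuroGP*, LNCS 2038, pages 126–142, 2001.

[17] M. Reed and B. Simon. *Methods of Modern Mathematical Physics IV: Analysis of Operators*. Academic Press, 1978.

[18] U. Rösler. A fixed point theorem for distributions. *Stochastic Processes and their Applications*, 42, 1992.
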